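# The Price of a Delusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how large a bubble can be when players share a prior but the truth axiom fails with probability $\delta$. The market has $n$ risk-neutral players, finitely many states and dates, no short sales, no budget constraints, and one asset with a dividend in $[0,1]$. Suppose that only one player can be deluded. Over all horizons and information structures, the supremum of the price of an almost worthless asset is exactly $1-(1-\delta)^{n-1}$. If trading gains are public, it is exactly $\delta$, and the supremum of the overpricing of an arbitrary asset is exactly $\delta+\frac{\delta}{4}\ln\frac1\delta$. Without public gains, and with $\delta\le\frac12$ bounding the expected number of deluded players, worst-case overpricing tends to $0$ if and only if $n\delta\to0$, and tends to $1$ if and only if $n\delta\to\infty$.

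## General Terms

Theory

## 1. INTRODUCTION

A central consequence of the reasoning in [Aumann (1976)] is the no-bubble theorem of [Tirole (1982)]. Risk-neutral traders with a common prior and a finite horizon cannot, on average, price an asset above its dividend, whatever their private information. This rests on the truth axiom: no trader ever rules out the true state. [Hellman (2013)] drops that axiom, and opens with an example in which one misread signal produces a bubble. The theorems of that extended abstract, however, concern static bets. They leave open how much damage a rare mistake can do to prices.

Consider two traders, Anne and Bob, and seven equally likely states. An asset pays $1$ at the states $1,2,3,6$, and $0$ elsewhere. Nothing is known on Day 0. On Days 1, 2 and 3 the public information is
$$123|4567,\qquad 123|45|67,\qquad 123|45|6|7 .$$
Anne reasons correctly. Bob rules out state 7 until he is confronted with it. Each day the asset goes to the trader who values it more, taking resale into account.

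On Day 2, at $\{6,7\}$, Bob is sure of the dividend and pays $1$. On Day 1, at $\{4,5,6,7\}$, Anne therefore pays $1/2$. On Day 0 Bob, who counts on being able to sell to Anne, pays $3/4$. The expected dividend is $4/7$, so the asset is overpriced by $5/28$. This exceeds the probability $1/7$ of Bob's mistake, because at state 7 the same mistake is exploited twice.

How far can this go? Reputation models such as [Kreps et al. (1982)] suggest that a long horizon might turn any small chance of error into a large effect. We show that it cannot. With two traders, one of whom is deluded with probability $\delta$, the supremum of overpricing over all horizons and information structures is
$$\delta+\frac\delta4\ln\frac1\delta .$$
The same formula holds when any number of correctly reasoning traders are added, provided that trading gains are public (Theorem 2).

When each trader sees only prices, private signals and her own position, the number of traders matters. An asset whose expected dividend is arbitrarily close to zero can then trade at a price arbitrarily close to
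$$1-(1-\delta)^{n-1},$$
and this is sharp (Theorem 1). It is as if each of the $n-1$ correct traders had her own Bob, erring independently of the others. In the extremal markets, they all profit from the one Bob when he is deluded. Each sees the price movements through which the others profit as ordinary noise, so these movements do not warn her of what is happening. Theorem 3 gives the order of worst-case overpricing for arbitrary assets and any number of fallible traders. The no-bubble theorem is robust precisely when $n\delta$ is small.

The resale mechanism is that of [Harrison and Kreps (1978)]. Finite-horizon bubbles under asymmetric information appear in [Allen et al. (1993)], [Conlon (2004)] and [Awaya et al. (2022)], and [Morris et al. (1995)] relate them to the depth of knowledge. Chains of traders who hope to meet a greater fool also appear in [Moinas and Pouget (2013)]. [Geanakoplos (1989)] studies speculation caused by errors in processing information. [Neeman (1996)] and [Matsushima (2013)] show, respectively, that a small probability of irrationality can support speculative trade and can sustain a bubble in a timing game. [Gizatulina and Hellman (2019)] study static trade under heterogeneous priors. We know of no earlier sharp bound on bubbles in terms of the probability of error that is uniform over horizons and information structures.

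Our upper bounds use proportional betting, as in [Kelly (1956)], and the special-function method of [Burkholder (1984)]. The function $U$ in the Appendix is a form of the exponential function used for transforms of bounded martingales; see also [Burkholder (1991)].

## 2. PRELIMINARIES

### 2.1 Belief Structures over Time

The players are $I=\{1,\dots,n\}$, with $n\ge2$. We write $m=n-1$ and call player $n$ Bob. There is a finite state space $\Omega$ with a full-support prior $\mu$, and $E$ denotes expectation under $\mu$. The dates are $0,\dots,T$.

At each date there is a KD45 belief structure in the sense of [Hellman (2013)]. Player $i$ has a partition $\Pi_i^t$ and a possibility function $b_i^t$ that is constant on its cells, with $\emptyset\ne b_i^t(\omega)\subseteq\Pi_i^t(\omega)$. Her belief at $\omega$ is $\mu(\cdot\mid b_i^t(\omega))$, so $\mu$ is a common delusional prior.

Players remember the past and use Bayes' rule when they can. That is, $\Pi_i^{t+1}$ refines $\Pi_i^t$, and
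$$b_i^{t+1}(\omega)=b_i^t(\omega)\cap\Pi_i^{t+1}(\omega)$$
whenever the right side is non-empty. When it is empty the player is *surprised*, and her revision is unrestricted.

### 2.2 Delusion

Let $D_i=\{\omega:\omega\notin b_i^0(\omega)\}$ be the event that player $i$ is *deluded*. She is *fallible* if $D_i\neq\emptyset$. Put $N_i=\Omega\setminus D_i$, $D=\bigcup_iD_i$ and $N=\Omega\setminus D$. By induction on $t$,
$$b_i^t(\omega)=N_i\cap\Pi_i^t(\omega)\quad\text{whenever this set is non-empty.}\tag{1}$$

### 2.3 Markets

*Definition 1.* A *market* consists of such belief structures, prices $P_t:\Omega\to[0,1]$ with $P_0$ constant, and holdings $h_{i,t}\ge0$ for $t<T$ with $\sum_ih_{i,t}=1$. The last price $v=P_T$ is the dividend. For every $i$, both $P_t$ and $h_{i,t}$ are $\Pi_i^t$-measurable. For $t<T$,
$$E(P_{t+1}\mid b_i^t(\omega))\le P_t(\omega),$$
with equality if $h_{i,t}(\omega)>0$. The *overpricing* is $\beta=P_0-Ev$. ♦

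This is the usual competitive equilibrium condition for risk-neutral traders who learn from prices and cannot sell short.

Write $\Delta_t=P_{t+1}-P_t$. Player $i$'s cumulative gain is $G_{i,t}=\sum_{s<t}h_{i,s}\Delta_s$, and we abbreviate $G_i=G_{i,T}$. By (1), for every $\Pi_i^t$-measurable $f$,
$$\int_{N_i}f\,h_{i,t}\Delta_t\,d\mu=0,\qquad\text{and}\qquad\int_{N_i}f\,\Delta_t\,d\mu\le0\ \text{ if }f\ge0.\tag{2}$$
Thus, under $\mu(\cdot\mid N_i)$ and in player $i$'s filtration, her gain is a martingale and the price is a supermartingale.

*Definition 2.* For $0<\delta<1$, a *$\delta$-market* is a market with $\sum_i\mu(D_i)\le\delta$. A market is *transparent* if $G_{i,t}$ is $\Pi_j^t$-measurable for all $i,j,t$. ♦

Publishing positions, even with a delay of one date, makes a market transparent. Every two-player market is transparent.

## 3. BUBBLES IN BELIEF STRUCTURES

### 3.1 Standard No Bubbles

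Since $\sum_iG_i=v-P_0$, Equation (2) gives
$$\beta=-\sum_i\int_{D_i}G_i\,d\mu.\tag{3}$$
Under the truth axiom this is $\beta=0$, the standard conclusion. If losses were capped at $\ell$, it would give $\beta\le\delta\ell$. We impose no cap, and a deluded player may lose many times the maximal dividend. The question is what limit equilibrium itself places on these losses.

All suprema below range over all finite state spaces, horizons and belief structures, with $n$ fixed. Every lower bound is approached by markets in which only Bob is fallible and nobody is ever surprised. Proofs are in the Appendix.

### 3.2 Almost Worthless Assets

*Definition 3.* The *price of an almost worthless asset* in a class of markets is
$$\lim_{\eta\downarrow0}\ \sup\{P_0:\ Ev\le\eta\},$$
where the supremum is taken over the class. ♦

The limit is needed because $v\equiv0$ forces $P_0=0$ by backward induction.

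THEOREM 1. *The price of an almost worthless asset in $n$-player $\delta$-markets is:*

*(a) exactly $1-(1-\delta)^{n-1}$, if only Bob is fallible;*

*(b) exactly $\delta$, if only Bob is fallible and the markets are transparent;*

*(c) between $1-(1-\delta)^{n-1}$ and $1-(1-\delta)^n$, if any player may be fallible.*

### 3.3 Transparent Markets

For arbitrary assets a logarithmic factor appears, because the asset can pass back and forth between Bob and the others.

THEOREM 2. *(a) For every $n\ge2$, the supremum of $\beta$ over transparent $\delta$-markets in which only Bob is fallible is*
$$\delta+\frac\delta4\ln\frac1\delta.$$

*(b) Every transparent $\delta$-market, with any number of fallible players, satisfies $\beta\le\delta\left(2\ln\frac1\delta+11\right)$.*

### 3.4 General Markets

Let $B_n(\delta)$ be the supremum of $\beta$ over all $n$-player $\delta$-markets.

THEOREM 3. *(a) If $m\delta\le1$, then*
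$$\delta+\frac{m\delta}{4}\ln\frac1{m\delta}\ \le\ B_n(\delta)\ \le\ m\delta\Big(2\ln\frac1{m\delta}+14\Big).$$

*(b) If $\delta\to0$ and $\ln n=o(\ln\frac1\delta)$, in particular if $n$ is fixed, then*
$$B_n(\delta)=(1+o(1))\,\frac{n-1}{4}\,\delta\ln\frac1\delta.$$

Theorem 1 also gives $B_n(\delta)\ge1-e^{-m\delta}$. Hence, for all $n$ and $\delta$, $B_n(\delta)$ is within absolute constant factors of $n\delta\ln(1+\frac1{n\delta})$. We do not determine its exact value.

COROLLARY 1. *Along any sequence of pairs $(n,\delta)$ with $\delta\le\frac12$, we have $B_n(\delta)\to0$ if and only if $n\delta\to0$, and $B_n(\delta)\to1$ if and only if $n\delta\to\infty$.*

We close with a remark on heterogeneous priors, which are known to be interchangeable with errors in processing information ([Brandenburger et al. (1992)]). Given priors $\mu_i$, let $M=\sum_\omega\max_i\mu_i(\omega)$ and $\mu=\max_i\mu_i/M$. After splitting states, one can choose events $N_i$ of probability $1/M$ such that $\mu(\cdot\mid N_i)$ induces $\mu_i$. Our upper bounds use the equilibrium conditions only through (2). They therefore apply to such markets with $\delta=n(1-1/M)$, whenever this lies in $(0,1)$.

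## 4. REFERENCES

[Allen et al. (1993)] Allen, F., S. Morris, and A. Postlewaite (1993), Finite Bubbles with Short Sale Constraints and Asymmetric Information, *Journal of Economic Theory*, 61, 206–229.

[Aumann (1976)] Aumann, R. J. (1976), Agreeing to Disagree, *Annals of Statistics*, 4, 1236–1239.

[Awaya et al. (2022)] Awaya, Y., K. Iwasaki, and M. Watanabe (2022), Rational Bubbles and Middlemen, *Theoretical Economics*, 17, 1559–1587.

[Brandenburger et al. (1992)] Brandenburger, A., E. Dekel, and J. Geanakoplos (1992), Correlated Equilibrium with Generalized Information Structures, *Games and Economic Behavior*, 4, 182–201.

[Burkholder (1984)] Burkholder, D. L. (1984), Boundary Value Problems and Sharp Inequalities for Martingale Transforms, *Annals of Probability*, 12, 647–702.

[Burkholder (1991)] Burkholder, D. L. (1991), Explorations in Martingale Theory and its Applications, *Lecture Notes in Mathematics*, 1464, 1–66.

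[Conlon (2004)] Conlon, J. R. (2004), Simple Finite Horizon Bubbles Robust to Higher Order Knowledge, *Econometrica*, 72, 927–936.

[Geanakoplos (1989)] Geanakoplos, J. (1989), Game Theory Without Partitions, and Applications to Speculation and Consensus, *Cowles Foundation Discussion Paper 914*.

[Gizatulina and Hellman (2019)] Gizatulina, A., and Z. Hellman (2019), No Trade and Yes Trade Theorems for Heterogeneous Priors, *Journal of Economic Theory*, 182, 161–184.

[Harrison and Kreps (1978)] Harrison, J. M., and D. M. Kreps (1978), Speculative Investor Behavior in a Stock Market with Heterogeneous Expectations, *Quarterly Journal of Economics*, 92, 323–336.

[Hellman (2013)] Hellman, Z. (2013), Deludedly Agreeing to Agree, *Proceedings of TARK 2013*.

[Kelly (1956)] Kelly, J. L. (1956), A New Interpretation of Information Rate, *Bell System Technical Journal*, 35, 917–926.

[Kreps et al. (1982)] Kreps, D. M., P. Milgrom, J. Roberts, and R. Wilson (1982), Rational Cooperation in the Finitely Repeated Prisoners' Dilemma, *Journal of Economic Theory*, 27, 245–252.

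[Matsushima (2013)] Matsushima, H. (2013), Behavioral Aspects of Arbitrageurs in Timing Games of Bubbles and Crashes, *Journal of Economic Theory*, 148, 858–870.

[Moinas and Pouget (2013)] Moinas, S., and S. Pouget (2013), The Bubble Game: An Experimental Study of Speculation, *Econometrica*, 81, 1507–1539.

[Morris et al. (1995)] Morris, S., A. Postlewaite, and H. S. Shin (1995), Depth of Knowledge and the Effect of Higher Order Uncertainty, *Economic Theory*, 6, 453–467.

[Neeman (1996)] Neeman, Z. (1996), Common Beliefs and the Existence of Speculative Trade, *Games and Economic Behavior*, 16, 77–96.

[Tirole (1982)] Tirole, J. (1982), On the Possibility of Speculation under Rational Expectations, *Econometrica*, 50, 1163–1181.

## APPENDIX

All the lower bounds come from one construction, for which we need a definition and two lemmas. The first lemma shows that it is enough to verify (2).

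LEMMA 1. *Let a prior, refining partitions, prices and holdings be as in Definition 1, except that the equilibrium condition is replaced by (2), with $N_n=\Omega\setminus D$ for some event $D$ and $N_i=\Omega$ for $i\le m$. Suppose that the price is absorbed at $0$ and at $1$. Then for every $\eta\in(0,1)$ there is a market with the same $P_0$, and expected dividend within $\eta$ of $Ev$, in which only Bob is fallible, he is deluded with probability at most $\mu(D)$, and nobody is surprised.*

**Proof.** Choose $\theta>0$ smaller than $\min(p,1-p)$ for every price $p\in(0,1)$ that occurs. Draw $\omega$ from $\mu$. With probability $1-\eta$ proceed as before, and with probability $\eta$ run a *decoy* of $\omega$.

In a decoy the holdings are those of $\omega$, and the price follows that of $\omega$ until a jump occurs. If the current price is $p\in(0,1)$ and the next price at $\omega$ is $p'$, the decoy continues to $p'$ with probability $\theta$. It jumps permanently to $1$ with probability $p-\theta p'$, and permanently to $0$ otherwise. Given $\omega$ and the history, the expected price change is zero.

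Players $i\le m$ are told whether a decoy is running. If it is, they see $\omega$ and the history. Bob sees only $\Pi_n^t(\omega)$ until a jump occurs, and then learns everything.

Add all decoy states to every $N_i$. Condition (2) is preserved, and every cell of player $i$ now meets $N_i$. Setting $b_i^t=\Pi_i^t\cap N_i$ gives the required market. ∎

*Definition 4.* Let $x>0$. An *$x$-zigzag* is a sequence $(p_j,u_j)_{j=0}^R$, $R\ge1$, with $u_0=1$, all $u_j>0$, $0<p_j<1$ for $j<R$, and $p_R=0$. Each step is one of the following:

- a *rise*: $p_{j+1}>p_j$ and $(u_{j+1}+x)p_{j+1}=(u_j+x)p_j$;
- a *fall*: $p_{j+1}<p_j$ and $u_{j+1}(1-p_{j+1})=u_j(1-p_j)$.

Let $g$ be the sum of $p_{j+1}-p_j$ over rises, and let $c$ be the sum of $u_j-u_{j+1}$ over falls. ♦

The product $u_jp_j$ changes by $-x(p_{j+1}-p_j)$ in a rise and by $u_{j+1}-u_j$ in a fall. Hence
$$c=p_0-xg.\tag{4}$$

LEMMA 2. *Let $k\in\{1,\dots,m\}$ and $x=\frac{m\delta}{k(1-\delta)}$, and fix an $x$-zigzag. There are $n$-player $\delta$-markets, in which only Bob is fallible and nobody is surprised, with*
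$$P_0=1-(1-p_0)^k$$
*and with $Ev$ arbitrarily close to $1-(1-c)^{k-1}\big(1-(1-\delta)c\big)$.*

**Proof.** *Step 1: a random script.* Fix a large integer $L$. Replace each fall by one *fall date* and each rise by $L$ *rally dates*. At each rally date draw a ticket $J_t$ uniformly from $I$, independently of everything else.

Define a script price $\pi_t$ and weights $\nu_t^1,\dots,\nu_t^m$, starting from $\pi_0=p_0$ and $\nu_0^i=1$. At the date replacing a fall from $p_j$ to $p_{j+1}$, set
$$\pi_{t+1}=\pi_t\frac{p_{j+1}}{p_j},\qquad \nu^i_{t+1}=\nu^i_t\frac{1-\pi_t}{1-\pi_{t+1}}.$$
At a rally date belonging to a rise from $p_j$ to $p_{j+1}$, put $\varepsilon=\frac nL\ln\frac{p_{j+1}}{p_j}$.

- If $J_t=i\le m$, multiply $\pi_t$ by $1+\varepsilon$ and divide $\nu^i_t+x$ by $1+\varepsilon$.
- If $J_t=n$, multiply $\pi_t$ by $1-(m-1)\varepsilon$, which is positive for large $L$.

Weights that are not mentioned stay unchanged.

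There is one exception. If at a rally date, before the ticket is drawn, $(1+\varepsilon)\pi_t\ge1$ or $\min_i\nu_t^i\le\varepsilon x$, then the script *stalls*. Nothing changes from then on, except that the final fall to $0$ is carried out. Thus the weights are positive and non-increasing, and $0<\pi_t<1$ until the end.

With probability tending to one as $L\to\infty$, each player receives $s/n+o(L)$ of the first $s$ tickets of each rally, uniformly in $s\le L$. Over these $s$ dates the price is then multiplied, and each $\nu^i+x$ is divided, by $(1+o(1))(p_{j+1}/p_j)^{s/L}$. Before the final fall, the limiting paths stay in a compact subset of $(0,1)\times(0,\infty)$. By induction over the steps, the probability of stalling tends to zero, and $(\pi,\nu^i)$ after $j$ steps of the zigzag tends in probability to $(p_j,u_j)$.

*Step 2: two kinds of run.* In a *deluded run* the price follows the script. The whole asset is held by $J_t$ at rally dates and by Bob at fall dates.

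In an *ordinary run led by* $i\le m$, player $i$ holds the asset at rally dates with $J_t=i$, and Bob holds it at all other dates. The price follows the script until an *exit*. Given the tickets and no earlier exit, an exit occurs between $t$ and $t+1$ with probability $1-\nu^i_{t+1}/\nu^i_t$. It sends the price to $0$ if $t$ is a rally date, and to $1$ if $t$ is a fall date. The price then stays there.

By symmetry, the law of the prices in an ordinary run does not depend on its leader. The run ends at $0$ or $1$. By Step 1 and bounded convergence, the probability $c_L$ that it ends at $1$ tends to $c$.

Give weight $1$ to the ordinary run led by $i$ and weight $x$ to the deluded run. Condition on the tickets before $t$ and, at a rally date, on whether $J_t=i$. The part of the ordinary run with no exit so far has weight $\nu^i_t$. After an exit, or at a date at which a stalled script is idle, the price does not move. In the remaining cases the weighted expected price changes are as follows.

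| Date | Ordinary run | Deluded run |
|---|---|---|
| rally, $J_t=i$ | $\nu^i_{t+1}(1+\varepsilon)\pi_t-\nu^i_t\pi_t=-x\varepsilon\pi_t$ | $x\varepsilon\pi_t$ |
| rally, $J_t\ne i$ | $0$ | $0$ |
| fall | $\nu^i_t(1-\pi_t)-\nu^i_{t+1}(1-\pi_{t+1})=0$ | $x(\pi_{t+1}-\pi_t)<0$ |

In the second row, $m-1$ tickets raise the price by $\varepsilon\pi_t$, one lowers it by $(m-1)\varepsilon\pi_t$, and no exit can occur.

The conditioning variables and the exit history determine the price history and $i$'s holdings, in the same way in both runs. In the ordinary run they also determine Bob's holdings. This gives two facts.

(A) In an ordinary run, given the history of prices and holdings, the expected price change is non-positive. It is zero when Bob holds.

(B) In the $1:x$ mixture, given the history of prices and of $i$'s holdings, the expected price change is non-positive. It is zero when $i$ holds.

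*Step 3: the market.* There are $k$ consecutive stages, each consisting of a run with fresh randomness.

With probability $1-\delta$, choose distinct players $i_1,\dots,i_k\le m$ uniformly. Player $i_r$ privately receives the message $r$, and the remaining players receive no message. Stage $r$ is an ordinary run led by $i_r$.

With probability $\delta$ the event $D$ occurs. Choose $r\in\{1,\dots,k\}$ uniformly, and privately send the message $r$ to *every* player $i\le m$. Stage $r$ is a deluded run. In each other stage the prices are those of an ordinary run, and Bob holds throughout.

A run price $p$ in stage $r$ corresponds to the market price
$$1-(1-p_0)^{k-r}(1-p).$$
If a run ends at $0$, the market price is thus the starting price of the next stage, or $0$ if $r=k$. If a run ends at $1$, later stages are cancelled, the price stays at $1$, and Bob holds. Each player observes only her message, the prices and her own holdings. Outcomes of probability zero are discarded.

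We verify (2). For Bob it follows from (A), since only the complement of $D$ matters. Consider a player $i\le m$ in stage $r$. If her message is not $r$, she holds nothing and faces the prices of an ordinary run, so (A) applies. If her message is $r$, the odds that she leads an ordinary run, against the run being deluded, are
$$\frac{1-\delta}{m}:\frac\delta k\ =\ 1:x.$$
Her observations in earlier stages have the same law in the two cases, so they do not change these odds. Hence (B) applies.

Finally, $v\in\{0,1\}$, and $v=0$ with probability $(1-\delta)(1-c_L)^k+\delta(1-c_L)^{k-1}$. Take $L$ large and apply Lemma 1. ∎

A two-player market can be enlarged to a transparent $n$-player market by adding copies of the infallible player who never hold the asset. Lower bounds for $n=2$ are therefore lower bounds for transparent markets of every size.

**Proof of Theorem 1.** For the lower bounds take $k=m$, so that $x=\delta/(1-\delta)$. Use one rise, to a point $(p_1,u_1)$ close to $(1,0)$, followed by a fall to $0$. Then
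$$p_0=\frac{(u_1+x)p_1}{1+x}\to\delta,\qquad c=u_1p_1\to0.$$
Lemma 2 gives markets with $P_0\to1-(1-\delta)^m$ and $Ev\to0$. The case $m=1$ gives the lower bound in (b).

For the upper bounds fix $\rho\in(0,1)$. Put $q_t=1+\rho-P_t$ and $r_t=-\Delta_t/q_t>-1$, and define
$$V_i=\prod_{t<T}(1+h_{i,t}r_t)>0.$$
Player $i$ knows the partial products, so (2) gives $\int_{N_i}V_i\,d\mu=\mu(N_i)$. By concavity, $\ln(1+hr)\ge h\ln(1+r)$ for $h\in[0,1]$. Since holdings sum to one,
$$\ln(q_T/q_0)\le\sum_i\ln V_i.$$
Jensen's inequality gives $E(\ln V_i\mid N)\le\ln(\mu(N_i)/\mu(N))$. Concavity also gives $\ln q_T\ge v\ln\rho$. Combining these,
$$1+\rho-P_0\ \ge\ \rho^{E(v\mid N)}\prod_i\frac{\mu(N)}{\mu(N_i)}.\tag{5}$$
The product is at least $(1-\delta)^n$, and at least $(1-\delta)^m$ if only Bob is fallible. Let $Ev\to0$ and then $\rho\to0$. This proves (a) and (c).

For (b), replace $V_1,\dots,V_m$ by the single variable $V=\prod_t(1+(1-h_{n,t})r_t)$. Transparency makes its partial products known to everyone. Summing (2) over $i\le m$ gives $EV=1$. The same argument yields (5) with $\mu(N)\ge1-\delta$ in place of the product. ∎

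The next lemma supplies the remaining lower bounds.

LEMMA 3. *The supremum of $\beta$ over $n$-player $\delta$-markets in which only Bob is fallible and nobody is surprised is at least $\delta+\frac{m\delta}4\ln\frac1{m\delta}$.*

**Proof.** Take $k=1$ and $x=m\delta/(1-\delta)$. By Lemma 2 and (4), any $x$-zigzag yields overpricing arbitrarily close to
$$p_0-(1-\delta)c=\delta(p_0+mg).$$

Use the coordinates $\xi=(u+x)p$ and $\zeta=u(1-p)$. They map $(0,1)\times(0,\infty)$ diffeomorphically onto $(0,\infty)^2$, with $p$ recovered from
$$\frac\xi p-\frac\zeta{1-p}=x.$$
A rise lowers $\zeta$ with $\xi$ fixed, and a fall lowers $\xi$ with $\zeta$ fixed. For $s>x$, let $\Gamma(s)$ be the point
$$p=\frac{s+x}{2s},\quad u=\frac{s-x}2,\qquad\text{that is,}\qquad\xi=\frac{(s+x)^2}{4s},\quad\zeta=\frac{(s-x)^2}{4s}.$$
Both $\xi$ and $\zeta$ increase with $s$.

Start at $u_0=1$ and $p_0=1-\frac1{4(1+x)}$. One fall leads to $\Gamma(1+x)$. Follow $\Gamma$ by a fine staircase of rises and falls until $s$ is close to $x$, and then fall to $p=0$.

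On $\Gamma$, implicit differentiation gives $-\partial p/\partial\zeta=1/(s-x)$, while $d\zeta/ds=(s^2-x^2)/(4s^2)$. The total rise $g$ can therefore be made arbitrarily close to
$$\int_x^{1+x}\frac{s+x}{4s^2}\,ds=\frac14\ln\Big(1+\frac1x\Big)+\frac1{4(1+x)}.$$
The limiting value of $p_0+mg$ is at least $1+\frac m4\ln(1+\frac1x)$. Finally, $1+\frac1x\ge\frac1{m\delta}$. ∎

**Proof of Theorem 2(a).** Lemma 3 with $m=1$ gives the lower bound. For the upper bound we use two auxiliary functions.

For real $A,W$ with $y=A+W\in(0,1)$, let
$$U(A,W)=e^{-4W}\varphi(y),\qquad\varphi(y)=\begin{cases}e^2y,&y\le\frac12,\\(1-y)e^{4y},&y\ge\frac12.\end{cases}$$
The function $\varphi$ is positive, concave and $C^1$, with $\varphi'\le e^2$ and maximum $\varphi(\frac34)=e^3/4$.

Call a direction $(a,w)$ *monotone* if $aw\ge0$. The second derivative of $U$ in the direction $(a,w)$ is
$$-8e^{2-4W}\big(aw+(1-2y)w^2\big)\quad\text{for }y<\tfrac12,$$
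$$-8e^{4A}\big(aw+(2y-1)a^2\big)\quad\text{for }y>\tfrac12.$$
Hence $U$ is concave in monotone directions.

On the convex set $O=\{A<0,\ 0<y<1\}$, where necessarily $W>0$, define
$$\Phi(A,W)=\begin{cases}y/W,&W\le\frac12,\\y+U(A,W),&W\ge\frac12.\end{cases}$$
At $W=\frac12$ both formulas give the value $2y$ and the gradient $(2,\,2-4y)$, so $\Phi$ is $C^1$. The second derivative of $y/W$ in the direction $(a,w)$ is $2w(Aw-Wa)/W^3$. Hence $\Phi$ too is concave in monotone directions.

Both partial derivatives are positive on $O$. Indeed, $(\Phi_A,\Phi_W)$ equals

- $(1/W,\ -A/W^2)$ if $W\le\frac12$;
- $\big(1+e^{2-4W},\ 1+(1-4y)e^{2-4W}\big)$ if $y\le\frac12\le W$;
- $\big(1-e^{4A}+4(1-y)e^{4A},\ 1-e^{4A}\big)$ if $y\ge\frac12$.

Moreover $\Phi\ge y$. For fixed $A<0$, $\Phi$ increases from $0$ to $1$ as $y$ does. It tends to $1$ at boundary points with $y=1$, and at boundary points with $A=0<W$.

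We may assume that all prices lie in $(0,1)$. Otherwise replace $P_t$ by $\kappa P_t+(1-\kappa)/2$ and let $\kappa\uparrow1$. We construct $(A_t,W_t)\in O$, known to everyone at date $t$, with $\Phi(A_t,W_t)=P_t$.

Set $W_0=K:=\frac34+\frac14\ln\frac1\delta$, and choose $A_0$ by the intermediate value theorem. Then
$$P_0=A_0+K+U(A_0,K)\le A_0+K+\frac\delta4.\tag{6}$$
Given $(A_t,W_t)$, put
$$a_t=\frac{(1-h_{n,t})\Delta_t}{\Phi_A(A_t,W_t)},\qquad w_t=\frac{h_{n,t}\Delta_t}{\Phi_W(A_t,W_t)}.$$
By transparency, everyone knows these numbers at date $t+1$. They form a monotone direction. Therefore
$$\Phi(A_t+sa_t,W_t+sw_t)\le P_t+s\Delta_t$$
for $0\le s\le1$, as long as the point stays in $O$.

If $\Delta_t\ge0$, the point cannot leave $O$, since it could only leave where $\Phi\to1>P_{t+1}$. If $\Delta_t<0$, then $A_t+a_t<0$, and the endpoint either lies in $O$ or has $y\le0$. In every case, with $A_{t+1}=A_t+a_t$, there is a unique $W_{t+1}$ satisfying $\Phi(A_{t+1},W_{t+1})=P_{t+1}$, and $W_{t+1}\ge W_t+w_t$.

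Summing (2) over the infallible players gives $Ea_t=0$. Applying (2) to Bob gives $\int_Nw_t\,d\mu=0$. Since $v\ge A_T+W_T\ge A_T+1_NW_T$, we obtain
$$Ev\ge A_0+(1-\delta)K.$$
With (6), this gives $\beta\le\delta K+\frac\delta4=\delta+\frac\delta4\ln\frac1\delta$. ∎

The remaining upper bounds need two estimates on gains.

LEMMA 4. *Let $\tau$ be a stopping time for player $i$, with values in $\{0,\dots,T,\infty\}$. For $z\ge0$ and either choice of sign,*
$$\mu\Big(N_i\cap\Big\{\tau\le T,\ \max_{t\ge\tau}\pm(G_{i,t}-G_{i,\tau})\ge z\Big\}\Big)\le\tfrac32e^{-z/2}\,\mu(N_i\cap\{\tau\le T\}).$$

**Proof.** Let $\lambda=\pm\frac12$, $q_t=1-P_t$ and $S_t=(1-\lambda q_t)e^{\lambda(G_{i,t}+q_t)}$. Then
$$\tfrac23e^{\lambda G_{i,t}}\le S_t\le e^{\lambda G_{i,t}}.$$
Write $h=h_{i,t}$, and regard $S_{t+1}$ as a function of $\Delta_t$. Its second derivative is a positive multiple of $(1-h)\big((1-h)(1-\lambda q_{t+1})-2\big)$, which is non-positive. Therefore
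$$S_{t+1}-S_t\le e^{\lambda(G_{i,t}+q_t)}\big(\lambda h+\lambda^2(1-h)q_t\big)\Delta_t.$$
By (2), $S$ is a positive supermartingale under $\mu(\cdot\mid N_i)$. Apply the maximal inequality from time $\tau$. ∎

LEMMA 5. *In a $\delta$-market, the price can be frozen at a stopping time common to all players so that $\beta$ decreases by at most $2\delta$ and the resulting gains satisfy, for $z\ge2$ and either sign,*
$$\sum_i\mu\Big(N_i\cap\Big\{\max_t\pm G_{i,t}\ge z\Big\}\Big)\le\tfrac92e^{-(z-2)/2}.\tag{7}$$
*Freezing preserves (2), (3) and transparency.*

**Proof.** Let $Q_t=\sum_{s<t}\Delta_s^2$. Expanding the increments of $(1-P_t)^2$ and using (2) gives $\int_{N_1}Q_T\,d\mu\le1$.

Freeze the price at the first date at which $Q_t\ge1/\delta$. This happens with probability at most $\mu(D_1)+\delta\le2\delta$, so $\beta$ changes by at most $2\delta$. Every player knows when it happens, which gives the last assertion of the lemma.

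After freezing, $Q_T\le1/\delta+1$. Hence $EQ_T\le1+\delta(1/\delta+1)\le3$. By orthogonality of martingale increments and $\sum_ih_{i,t}^2\le1$,
$$\sum_i\int_{N_i}G_i^2\,d\mu\le EQ_T\le3.$$
Let $\tau_i$ be the first date with $|G_{i,t}|\ge1$. Kolmogorov's inequality gives $\sum_i\mu(N_i\cap\{\tau_i\le T\})\le3$. Since $|G_{i,\tau_i}|\le2$, Lemma 4 gives (7). ∎

**Proof of Theorem 2(b).** Freeze the price as in Lemma 5, and put $K=2+2\ln\frac1\delta$. Let $\sigma$ be the first date at which some $G_{i,t}\le-K$, or $T$ if there is none. By transparency, $\sigma$ is a stopping time for every player. Hence
$$E(P_0-P_\sigma)=-\sum_i\int_{D_i}G_{i,\sigma}\,d\mu\le(K+1)\delta.$$
By (7),
$$E(P_\sigma-P_T)\le\mu(\sigma<T)\le\delta+\tfrac92\delta.$$
Adding the cost $2\delta$ of freezing gives $\beta\le\delta(2\ln\frac1\delta+\frac{21}2)$. ∎

**Proof of Theorem 3.** Both lower bounds follow from Lemma 3. For the upper bounds, rewrite (3) as
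$$\beta=\int_D(P_0-v)\,d\mu+\sum_i\int_{D\cap N_i}G_i\,d\mu.$$
Each state of $D$ lies in at most $m$ of the sets $N_i$. So for every $K\ge0$,
$$\beta\le\delta+m\delta K+\sum_i\int_{N_i}(G_i-K)^+\,d\mu.\tag{8}$$

(a) Freeze the price as in Lemma 5, and take $K=2+2\ln\frac1{m\delta}$. Integrating (7) bounds the last sum in (8) by $9m\delta$. Including the cost of freezing,
$$\beta\le3\delta+m\delta(K+9)\le m\delta\Big(2\ln\frac1{m\delta}+14\Big).$$

(b) Here we do not freeze the price. Fix $\kappa\in(0,1)$ and a player $i$. Put $z=\frac1{4\kappa}\ln\frac1\delta$, and let $\tau$ be the first date with $G_{i,t}\ge z$. Evaluate the function $U$ from the proof of Theorem 2(a) along
$$W_t=-\kappa G_{i,t},\qquad y_t=\kappa(1-P_t)+\tfrac{1-\kappa}2,\qquad A_t=y_t-W_t,$$
and call the result $U_t$.

The increment of $(A_t,W_t)$ is $-\kappa\Delta_t(1-h_{i,t},\,h_{i,t})$, a monotone direction. Thus, with derivatives taken at $(A_t,W_t)$,
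$$U_{t+1}-U_t\le-\kappa U_A\Delta_t+\kappa(U_A-U_W)h_{i,t}\Delta_t.$$
For $t<\tau$ we have $\kappa U_A=\kappa e^{4\kappa G_{i,t}}\varphi'(y_t)\le e^2/\delta$. Multiply the inequality by $1_{\{t<\tau\}}$ and integrate over $N_i$. The second term vanishes by (2). For the first, use (2) with $f=e^2/\delta-\kappa U_A1_{\{t<\tau\}}\ge0$. Summing over $t$ gives
$$\int_{N_i}U_{\tau\wedge T}\,d\mu\le\frac{e^3}4+\frac{e^2}\delta\int_{N_i}(P_0-v)\,d\mu\le\frac{e^2}\delta(\beta+2\delta).$$

On $\{\tau\le T\}$ we have $U_\tau\ge\varphi(y_\tau)/\delta$, and $y_\tau$ lies in a compact subinterval of $(0,1)$ that depends only on $\kappa$. So there is a constant $C\ge1$, depending only on $\kappa$, such that
$$\mu(N_i\cap\{\tau\le T\})\le C(\beta+2\delta).$$
Since $G_{i,\tau}\le z+1$, integrating Lemma 4 yields, for $r\ge0$,
$$\int_{N_i}(G_i-z-1-r)^+\,d\mu\le3Ce^{-r/2}(\beta+2\delta).$$
Take $r=2\ln\frac{3nC}{1-\kappa}$ and $K=z+1+r$ in (8). The last sum there is at most $(1-\kappa)(\beta+2\delta)$, so
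$$\kappa\beta\le3\delta+m\delta(z+1+r).$$
Under the hypothesis, $r=o(\ln\frac1\delta)$. Hence $B_n(\delta)\le(1+o(1))\frac{m\delta}{4\kappa^2}\ln\frac1\delta$. Let $\kappa\uparrow1$. ∎

**Proof of Corollary 1.** If $n\delta\to0$, then $B_n(\delta)\to0$ by Theorem 3(a). Theorem 1 gives $B_n(\delta)\ge1-e^{-n\delta/2}$. This proves the converse, and also shows that $n\delta\to\infty$ implies $B_n(\delta)\to1$.

Finally, suppose that $B_n(\delta)\to1$. Then there are markets along the sequence with $P_0\to1$ and $E(v\mid N)\le2Ev\to0$. By (5), $\limsup(1-\delta)^n\le\rho$ for every $\rho\in(0,1)$. Since $(1-\delta)^n\ge4^{-n\delta}$ for $\delta\le\frac12$, it follows that $n\delta\to\infty$. ∎
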